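\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{assumption}{Assumption}
\numberwithin{assumption}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}{\mathcal{A}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\Arb}{\mathsf{Arb}}
\newcommand{\Vol}{\mathsf{Vol}}
\newcommand{\Trades}{\mathsf{Trades}}
\newcommand{\Misp}{\mathsf{Misp}}
\newcommand{\Gas}{\mathsf{Gas}}
\newcommand{\Prio}{\mathsf{Prio}}
\newcommand{\Ai}{\operatorname{Ai}}

\title{The Long-Run Value of Revert Protection in Repeated AMM Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Long-Run Value of Revert Protection}
\authorrunning{}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
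Revert protection exempts failed blockchain transactions from fees. Zhu et al.\ showed that it maximizes the revenue from auctioning a single arbitrage opportunity. On an automated market maker, however, an unsold opportunity carries over to the next block, and we show that this reverses the conclusion. We study the finitely repeated auction for a constant-depth pool with a positive swap fee. Price changes are i.i.d., symmetric and unimodal, with full support and finite variance. At a fixed base fee, revert protection \emph{minimizes} long-run revenue over all revert penalties and all subgame perfect equilibria. In the symmetric equilibrium, revenue strictly increases in the penalty on the base fee. Once the base fee can be raised, revert protection is optimal: it matches the revenue of any stable mechanism for selling the profit-maximizing swap, with no more mispricing and no more trades. For fast blocks, under a fourth moment condition, a penalty changes the symmetric equilibrium at the order of the cube root of the block time. It multiplies priority fees by an unbounded factor and lowers gas usage. The strict revenue ranking also holds for constant product pools under martingale geometric Brownian prices, if the base fee scales with pool value.
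\end{abstract}

\section{Introduction and Background}

A sequencer that offers revert protection drops failing transactions and charges nothing for them. Zhu, Wan, Moallemi, Robinson and Bachu \cite{zhu} asked whether this serves the sequencer's own interest, and showed that in a single auction it does. Their main application is arbitrage between an automated market maker (AMM) and a centralized exchange. A sequencer sells that arbitrage, on the same pool, in every block. Does revert protection still pay?

We show that the answer depends on whether the base fee can move. At a given base fee, revert protection is the worst revert policy for long-run revenue. Combined with a suitable base fee, it is optimal in a large class of mechanisms. Both statements are exact in our model, at every block time.

\subsection{Revert Protection in a Single Auction}

In the model of \cite{zhu}, searchers bid priority fees for an opportunity of known value. The winner pays the base fee and its bid. Each loser pays a fraction $r_1$ of the base fee and a fraction $r_2$ of its bid, and revert protection is the case $r_1=r_2=0$. Competition hands the sequencer all of the value that is extracted. When $r_1>0$, searchers in the symmetric equilibrium sometimes all stay out, and the opportunity is lost. Revert protection therefore raises revenue and improves prices. It also keeps failed bids off the chain.

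\subsection{Opportunities That Persist}

On an AMM, an auction without bids leaves the pool mispriced, and the next auction starts from that mispricing. Over many blocks, the pool's reserves lose value at a rate set by volatility, known as loss-versus-rebalancing \cite{lvr}. Part of this loss returns to liquidity providers as swap fees, and the rest is arbitrage profit \cite{mmr}. A revert policy can affect long-run revenue only by changing this split.

It is not obvious how the split changes. A missed auction can save a round trip of swap fees if the price turns back. With a positive base fee it can also add volume, by merging a price move with a later one that would have been too small to trade. Moreover, which auctions are missed is decided in equilibrium and depends on the mispricing.

\subsection{Our Contributions}

Our baseline is a pool of constant depth with a positive swap fee, and a price that follows a symmetric unimodal random walk (Assumption~\ref{as:main}). Searchers are forward-looking and have complete information.

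\begin{itemize}
\item \textbf{At a fixed base fee, revert protection minimizes revenue} (Theorem~\ref{thm:rev}). Under any penalties, every subgame perfect equilibrium of the $T$-block game earns at least as much, up to a constant independent of $T$. In the symmetric equilibrium, long-run revenue strictly increases in $r_1$ and, for $r_1>0$, in the number of searchers. Both effects have the opposite sign in a single auction.
\item \textbf{With an adjustable base fee, revert protection is optimal} (Theorem~\ref{thm:opt}). Take any mechanism, possibly randomized and history dependent, that sells the profit-maximizing swap and is stable in the sense of Section~\ref{sec:outcomes}. Revert protection with some constant base fee earns at least as much and costs liquidity providers the same. It has no more mean squared mispricing and no more trades. Against the symmetric equilibrium with $r_1>0$, the last two improvements are strict.
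\item \textbf{On fast chains, penalties obey a cube-root law} (Theorem~\ref{thm:fast}). Assuming a finite fourth moment, we find the leading effect of $r_1$ on the symmetric equilibrium, with its constant. At a fixed base fee, revert protection removes almost all priority fees and \emph{increases} the gas used by arbitrage.
\item \textbf{The reversal holds for constant product pools} (Theorem~\ref{thm:cpmm}). The strict comparative statics of revenue remain exact under martingale geometric Brownian prices, when the base fee scales with the value of the pool.
\end{itemize}

\subsection{Literature Review}

Our stage game and its symmetric equilibrium come from \cite{zhu}. Rent dissipation in such games is classical \cite{hillman,baye}. Later models of payments for failed transactions add endogenous trade sizes \cite{he}, duplicate submissions \cite{capponi}, and private values with random arrival \cite{anchuri}. They analyze one opportunity at a time.

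That slower arbitrage can be more profitable is known. In a model without gas, Guo \cite{guo} proves that under martingale prices extractable value does not depend on timing if there is no swap fee. With a swap fee, he shows that subdividing blocks cannot raise it. Fritsch et al.\ \cite{fritsch} find numerically that a time-advantaged arbitrageur should wait. Milionis, Moallemi and Roughgarden \cite{mmr} compute arbitrage profits for Poisson blocks, and show that lower gas costs help liquidity providers in the fast-block limit. Nezlobin and Tassy \cite{nt} treat general block times for a constant-depth pool without gas. In \cite{mmr,nt}, every profitable trade is taken at once. Our comparisons allow a positive base fee and state-dependent equilibrium delay, and Theorems~\ref{thm:rev} and \ref{thm:opt} take no limit in the block time.

Threshold rules are known to give the best tradeoff between squared error and update frequency in remote estimation \cite{lipsa,cm}. There an update resets the error to zero. Here it resets the error to the edge of the fee band, and one threshold must do well on three criteria at once. State-dependent random adjustment also appears in the theory of sticky prices \cite{alvarez}. Our proofs use one-dimensional potentials, a tool familiar from Skorokhod embedding \cite{cw}.

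\section{Model}

\subsection{Pool and Auction Description}

An asset trades on an external market at price $P_t=P_{t-1}+\xi_t$ in block $t=1,2,\dots$

\begin{assumption}\label{as:main}
The $\xi_t$ are i.i.d.\ with variance $\sigma^2<\infty$. They have a density $\varphi$ that is even, positive, and nonincreasing on $(0,\infty)$.
\end{assumption}

This covers driftless Brownian prices with constant or Poisson block times, or any independent i.i.d.\ block times of finite mean. Symmetric unimodal jumps of finite variance may be added.

The pool has depth $L>0$, so that trading $Lx$ units moves its price by $x$. It charges a swap fee $\gamma\ge0$ per unit. Let $Z_t$ and $Y_t$ be the external price minus the pool price, before and after block $t$. At mispricing $z$, the profit-maximizing swap has size $L(|z|-\gamma)^+$ and earns
\[
V(z)=\tfrac L2\big((|z|-\gamma)^+\big)^2 .
\]
Let $I_t\in\{0,1\}$ indicate that this swap is executed in block $t$. We start just after a trade, at $Y_0=\gamma$, and
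\[
Z_t=Y_{t-1}+\xi_t,\qquad Y_t=(1-I_t)Z_t+I_t\,\gamma\operatorname{sign}(Z_t).
\]

In every block the swap is sold by the auction of \cite{zhu}. Each of $N\ge2$ searchers abstains or bids some $b\ge0$. The highest bidder, with ties broken uniformly, receives $V(Z_t)$ and pays $g+b$, where $g>0$ is the base fee. A loser who bid $b$ pays $r_1g+r_2b$, with $r_1,r_2\in[0,1]$. Put
\[
a=\sqrt{2g/L},\qquad h=\gamma+a .
\]
Then $V(z)>g$ exactly when $|z|>h$.

\subsection{Strategies, Payoffs and Outcomes}\label{sec:outcomes}

The game lasts $T$ blocks. Searchers observe prices and past play, randomize independently, and maximize expected total profit. Let $\Rev_T$ be their expected total payment, and let
\begin{align*}
\Arb_T&=\sum_{t=1}^T\E[I_tV(Z_t)], & \Vol_T&=\sum_{t=1}^T\E[I_t(|Z_t|-\gamma)],\\
\Trades_T&=\sum_{t=1}^T\E[I_t], & \Misp_T&=\sum_{t=1}^T\E[Y_t^2].
\end{align*}
Here $\Arb_T$ is the loss of liquidity providers net of swap fees, and $\Vol_T$ is volume per unit of depth. Dropping the subscript denotes the long-run average, as in $\Rev=\lim_T\Rev_T/T$.

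To compare with other mechanisms, we use the notion of a \emph{clearing rule}. This is any process $(I_t)$, possibly randomized, that does not anticipate future price changes and trades only when $V(Z_t)\ge g$. It is \emph{stable} if $\sup_t\E[Y_t^2]<\infty$ and the four long-run averages above exist. A mechanism that induces a stable rule, and gives searchers nonnegative expected payoffs, earns at most $\Arb$ per block in the long run.

\section{Equilibrium}

For $|z|>h$, define
\[
\rho(z)=\frac{r_1g}{V(z)-g+r_1g}.
\]
By \cite[Theorems 3.1 and 3.3]{zhu}, the one-block auction has a symmetric Nash equilibrium in which each searcher abstains with probability $\rho(z)^{1/(N-1)}$. By \emph{the symmetric equilibrium} we mean the profile that plays this when $|Z_t|>h$ and abstains otherwise. Its auction clears with probability
\[
q(z)=\big(1-\rho(z)^{N/(N-1)}\big)\one\{|z|>h\}.
\]

\begin{theorem}\label{thm:eq}
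For every $T$, the symmetric equilibrium is subgame perfect. In every subgame perfect equilibrium:
\begin{itemize}
\item Searchers have zero expected payoff, so $\Rev_T=\Arb_T$.
\item No trade occurs if $|Z_t|<h$. If $|Z_t|>h$, the conditional probability of no trade is at most $\rho(Z_t)$.
\item $\E[Y_t^2]\le h^2$ for all $t$.
\end{itemize}
\end{theorem}

Thus under revert protection every equilibrium almost surely trades exactly when $|Z_t|>h$. We mark its outcomes with a star, as in $\Rev^*$, and write $\Rev^*(g)$ to show the base fee. Revert protection and the symmetric equilibrium both induce stable clearing rules (Appendix~\ref{app:balance}).

\section{Implications for Sequencer Design}

Assumption~\ref{as:main} holds throughout this section. All proofs are in the appendix.

\subsection{Auction Revenue}

\begin{theorem}\label{thm:rev}
Fix the base fee $g>0$.
\begin{itemize}
\item In the symmetric equilibrium with $\gamma>0$, $\Rev$ is strictly increasing in $r_1\in[0,1]$, strictly increasing in $N$ if $r_1>0$, and independent of $r_2$. With $\gamma=0$, it always equals $L\sigma^2/2$.
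\item For all $r_1,r_2,N,T$ and every subgame perfect equilibrium,
\[
\Rev_T\ \ge\ \Rev_T^*+L\gamma\sum_{t=0}^{T-1}\E[s(Y_t)]-\tfrac32Lh^2 .
\]
The function $s$ depends only on $\varphi$ and $h$. It vanishes on $[-h,h]$ and is positive elsewhere.
\end{itemize}
\end{theorem}

The event $|Y_t|>h$ occurs exactly when a profitable auction fails to clear. In a single auction, this event accounts for the entire revenue loss from penalties. Here each occurrence adds to the lower bound on revenue.

The first part rests on an exact formula. Let $\tau$ be the block of the first trade in the symmetric equilibrium. Then
\begin{equation}\label{eq:formula}
\Rev=\frac{L\sigma^2}{2}-L\gamma\left(c+\frac{B(\gamma)-\E\sum_{t<\tau}s(Y_t)}{\E\tau}\right).
\end{equation}
The quantities $c$, $B$ and $s$ do not depend on the revert policy. They are built from the stationary mispricing of an auxiliary pool with swap fee $h$ and no gas (Lemma~\ref{lem:W}). A larger penalty delays $\tau$, which lowers the numerator and raises the denominator. Equilibrium participation is high enough to keep the numerator positive, because a failed bid never pays more than the full base fee.

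The ranking cannot be strict in all equilibria. If one searcher in the symmetric equilibrium bids zero whenever it would have abstained, the result is another equilibrium. It clears whenever $|Z_t|>h$ and earns exactly $\Rev^*$.

\subsection{Market Efficiency and Optimal Mechanisms}

A penalty earns revenue by letting prices go stale. A higher base fee does the same, and the next theorem shows that it is always at least as good a way of doing so.

\begin{theorem}\label{thm:opt}
Consider any stable clearing rule for base fee $g>0$.
\begin{itemize}
\item At the same base fee, $\Misp^*(g)\le\Misp$.
\item There is a base fee $g'\ge g$ at which revert protection satisfies
\begin{gather*}
\Rev^*(g')=\Arb,\qquad \Vol^*(g')=\Vol,\\
\Misp^*(g')\le\Misp,\qquad \Trades^*(g')\le\Trades .
\end{gather*}
\end{itemize}
For the symmetric equilibrium with $r_1>0$, all of these inequalities are strict, including $g'>g$.
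\end{theorem}

Consider a designer who weakly prefers more revenue, more accurate prices and less use of blockspace, and who weighs liquidity providers in any way. Among stable mechanisms that sell the profit-maximizing swap, this designer loses nothing by choosing revert protection with a constant base fee. Entry fees, random delays and history-dependent reserve prices cannot help. Since $g$ may be arbitrarily small, the floor $V(Z_t)\ge g$ is a mild restriction.

\subsection{Blockspace and Priority Fees on Fast Chains}

As in \cite{zhu}, we read $r_1$ as the gas used by a failed transaction relative to a successful one. Let $\Gas$ be $\Trades$ plus $r_1$ times the average number of losing bids per block. Base fees then amount to $g\,\Gas$, and priority fees to $\Prio=\Rev-g\,\Gas$.

\begin{theorem}\label{thm:fast}
Suppose that the law of $\xi_t/\sigma$ is fixed and has a finite fourth moment. Fix $L,\gamma,g,N$ and $r_1>0$, and put
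\[
\delta=\chi\left(\frac{(N-1)\,r_1\,\sigma^2}{4Na^2}\right)^{1/3},\qquad
\chi=\frac{\Gamma(1/3)}{3^{1/3}\,\Gamma(2/3)}\approx1.372 .
\]
As $\sigma\to0$, the symmetric equilibrium satisfies
\begin{gather*}
\frac{\Rev}{\Rev^*}=1+\frac{2\gamma}{2\gamma+a}\,\delta+o(\delta),\qquad
\frac{\Gas}{\Gas^*}=1-\frac{a}{2\gamma+a}\,\delta+o(\delta),\\
\frac{\Prio}{\Rev}=\delta+o(\delta),\qquad\text{whereas}\qquad\frac{\Prio^*}{\Rev^*}=O(\sigma).
\end{gather*}
\end{theorem}

For Brownian prices, $\sigma^2$ is proportional to the block time $\Delta t$. So $\delta$ has order $\Delta t^{1/3}$, and $\Prio/\Prio^*$ grows at least as fast as $\Delta t^{-1/6}$. Under revert protection an opportunity is sold as soon as it covers the base fee, which leaves little to bid for. Under a penalty, searchers mostly stay out of such marginal auctions, and the opportunity grows. Trades also become rarer, and this saves more gas than the failed bids consume.

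\subsection{Discussion: Who Gains from Revert Protection}

Table~\ref{tab:who} applies Theorems~\ref{thm:rev} and \ref{thm:fast} to the fee arrangements described in \cite{zhu}. There, a pool with an MEV tax collects the priority fees itself.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Party} & \textbf{Payoff} & \textbf{Prefers} & \textbf{Block times}\\ \hline
L2 sequencer, priority ordering & $\Rev$ & penalty & all\\ \hline
Pool without MEV tax & $-\Rev$ & protection & all\\ \hline
L1 builders, collectively & $\Prio$ & penalty & short\\ \hline
Pool with MEV tax & $-g\,\Gas$ & penalty & short\\ \hline
L2 sequencer, MEV tax in use & $g\,\Gas$ & protection & short\\ \hline
\end{tabular}
\vspace{1em}
\caption{Long-run preferences between revert protection and a fixed $r_1>0$, in the symmetric equilibrium with a fixed base fee and $\gamma>0$.}
\label{tab:who}
\end{table}

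These results do not contradict the single-auction theorems of \cite{zhu}. Those still apply to opportunities that expire, and to a builder who controls only one block. Each such builder gains by offering revert protection, although their combined auction revenue is lowest when all of them do.

The model holds liquidity fixed, and it omits simulation costs and fee-sensitive retail users. With such users, the higher base fee in Theorem~\ref{thm:opt} has a cost unless it can be confined to arbitrage. Mechanisms that change the size of the swap are also outside that theorem.

\section{Extensions}

We now replace constant depth by the constant product curve. At pool price $Q$, the pool holds $L/\sqrt Q$ units of the asset and $L\sqrt Q$ of the num\'eraire. As in \cite{mmr}, a trader pays $e^\gamma$ times the required input, and the excess goes to liquidity providers. The external price is a martingale geometric Brownian motion with $P_0=1$. Block intervals are positive, i.i.d., and independent of the price. Mispricing is now $\log(P/Q)$, and initially equals $\gamma$.

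The value of the pool scales as $\sqrt{P_t}$, and we take the base fee to be $g\sqrt{P_t}$. Since $\E\sqrt{P_t}\to0$, we measure total revenue in place of the average.

\begin{theorem}\label{thm:cpmm}
In this model, let $\gamma>0$ and let the symmetric equilibrium be played in every block. Expected revenue summed over all blocks is finite and independent of $r_2$. It is strictly increasing in $r_1\in[0,1]$, and strictly increasing in $N$ if $r_1>0$.
\end{theorem}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:eq}}

\paragraph{One Block.} Take any mixed Nash equilibrium of the auction with value $V$. Let $v_i\ge0$ be the payoffs, and put $w=V-g$. If $w\le0$, no action has positive payoff, so all $v_i=0$. If $w<0$, winning is strictly costly, so no trade occurs.

Let $w>0$ and suppose that $v_i>0$. Then $i$ never abstains, and almost all of its bids $b$ earn $v_i$ and satisfy $b<w$. Let $G_k(b)$ be the probability that $k$ abstains or bids at most $b$. Fix $j\ne i$. At bid $b$, searcher $i$ wins with probability at most $\prod_{k\ne i,j}G_k(b)$. By bidding just above $b$, searcher $j$ wins with at least $G_i(b)$ times that probability. Choosing optimal bids $b$ of $i$ with $G_i(b)\to1$ gives $v_j\ge v_i$. Hence all payoffs are positive and nobody abstains.

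Let $b_0$ be the lowest point of any support, say that of $k$. Searcher $k$ has optimal bids at or arbitrarily near $b_0$, and each wins with probability at least $v_k/w$. By right continuity of the $G_j$, every other searcher has an atom at $b_0$. The same argument applied to one of them gives $k$ an atom there. So everyone ties at $b_0<w$ with positive probability, and a slightly higher bid is strictly better. This contradiction shows that all $v_i=0$.

Let $n$ be the probability of no trade. A bid of zero wins with probability at least $n$, so $nw-(1-n)r_1g\le0$. That is, $n\le r_1g/(w+r_1g)$.

\paragraph{Many Blocks.} Suppose that continuation payoffs vanish after every history ending with block $t$, as they do for $t=T$. Then play in block $t$ is optimal exactly when it is a Nash equilibrium of the one-block auction, and it yields zero payoffs. Backward induction gives subgame perfection of the symmetric equilibrium and the first two claims.

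For $V>g$ we have $r_1gV/(V-g+r_1g)\le g$, since $r_1\le1$. Hence
\begin{equation}\label{eq:left}
\E[(1-I_t)V(Z_t)\mid Z_t]\le g .
\end{equation}
It follows that $\E[((|Y_t|-\gamma)^+)^2]\le a^2$, and Minkowski's inequality gives $\E[Y_t^2]\le h^2$. \qed

\subsection{Balance Equation and Renewal Structure}\label{app:balance}

Write $\gen F(y)=\E F(y+\xi)-F(y)$. Let $F$ be even and continuous, with at most quadratic growth. For any clearing rule, telescoping gives
\begin{equation}\label{eq:balance}
\sum_{t=1}^T\E\big[I_t(F(Z_t)-F(\gamma))\big]=\sum_{t=0}^{T-1}\E[\gen F(Y_t)]+F(\gamma)-\E F(Y_T).
\end{equation}
When $|z|\ge\gamma$, we have $V(z)=\frac L2(z^2-\gamma^2)-L\gamma(|z|-\gamma)$. Taking $F(z)=z^2$ yields
\begin{equation}\label{eq:split}
\Arb_T=\tfrac L2\big(\sigma^2T+\gamma^2-\E[Y_T^2]\big)-L\gamma\Vol_T .
\end{equation}
For a stable rule this gives $\Arb=L\sigma^2/2-L\gamma\Vol$, which is the decomposition of \cite{mmr} in our setting.

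Let $S_t=\gamma+\xi_1+\dots+\xi_t$, and let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$. In the symmetric equilibrium, the first trade time can be realized as
\[
\tau=\min\{t\ge1:U_t<q(S_t)\}.
\]
From any state, the next block trades with probability at least $\PP(\xi>h+1)\,q(h+1)>0$. So $\tau$ has a geometric tail. Each trade leaves the mispricing at $\pm\gamma$, so the cycles between trades are i.i.d.\ up to reflection. By the renewal-reward theorem, the long-run averages exist, and
\begin{equation}\label{eq:renewal}
\Trades=\frac1{\E\tau},\qquad\Vol=\frac{\E|S_\tau|-\gamma}{\E\tau},\qquad\Rev=\frac{\E V(S_\tau)}{\E\tau}.
\end{equation}
With Theorem~\ref{thm:eq}, this proves stability. Revert protection is the case $\tau=\tau_h$, where $\tau_\ell=\min\{t:|S_t|>\ell\}$.

\begin{lemma}\label{lem:count}
Every clearing rule for base fee $g$ has $\Trades_T\le\Trades^*_T(g)$.
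\end{lemma}
\begin{proof}
We use induction on $T$. The first trade of the rule occurs at a time $\tau'\ge\tau_h$ almost surely, and leaves the mispricing at $\pm\gamma$. By the induction hypothesis and symmetry, $\Trades_T\le\E H(\tau')$, where $H(t)=1+\Trades^*_{T-t}$ for $t\le T$ and $H(t)=0$ otherwise. Since $H$ is nonincreasing, $\E H(\tau')\le\E H(\tau_h)=\Trades^*_T$. \qed
\end{proof}

\subsection{Two Potentials}

Fix a level $\ell>\gamma$. Consider the Markov chain that adds $\xi_t$ and then projects onto $[-\ell,\ell]$. From every state it moves to $\ell$ with probability at least $\PP(\xi>2\ell)>0$. It therefore has a unique stationary law, which is symmetric. Let $X$ have this law, and let $X'=X+\xi$ with $\xi$ independent of $X$. Then $|X|$ is distributed as $\min(|X'|,\ell)$. Define
\begin{gather*}
B(z)=\E(|X|-|z|)^+,\qquad W(z)=|z|+B(z),\qquad \pi=\PP(|X|=\ell),\\
c=\E(|X'|-\ell)^+,\qquad s(z)=\int_\ell^{\max(\ell,|z|)}\PP(|X'|>x)\,dx .
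\end{gather*}
The function $B$ is positive exactly on $(-\ell,\ell)$, and $s$ is positive exactly outside $[-\ell,\ell]$. We will repeatedly use the identity $\frac12(|z-x|+|z+x|)=\max(|z|,|x|)$.

\begin{lemma}\label{lem:W}
We have $\gen W=c-s$. Moreover, $B(\gamma)\ge\pi(\ell-\gamma)$, and $s(\ell+x)\le\pi x$ for $x\ge0$.
\end{lemma}
\begin{proof}
By symmetry, $W(z)=\E|z-X|$ and $\E W(z+\xi)=\E|z-X'|$. Thus
\[
\gen W(z)=\E(|X'|-|z|)^+-\E(\min(|X'|,\ell)-|z|)^+=\E\big(|X'|-\max(\ell,|z|)\big)^+ ,
\]
which is $c-s(z)$. The bounds follow from $\pi=\PP(|X|=\ell)=\PP(|X'|>\ell)$. \qed
\end{proof}

Let $\psi(x)$ be the expected time for the random walk started at $x$ to leave $[-\ell,\ell]$, with $\psi=0$ outside this interval. It is bounded by $1/\PP(|\xi|>2\ell)$. Define
\[
m=\int\psi(x)\,dx,\qquad C(z)=\int(|x|-|z|)^+\psi(x)\,dx,\qquad\Phi(z)=m|z|+C(z).
\]

\begin{lemma}\label{lem:Phi}
We have $\gen\Phi(z)=c'-z^2+u(z)$, where $c'$ is a constant, and $u$ vanishes on $[-\ell,\ell]$ and is positive elsewhere.
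\end{lemma}
\begin{proof}
Conditioning on the first step gives $\psi=\one_{[-\ell,\ell]}(1+\varphi*\psi)$. Hence $\varphi*\psi-\psi=\eta-\one_{[-\ell,\ell]}$, where $\eta\ge0$ is the restriction of $\varphi*\psi$ to $|x|>\ell$. Since $\psi$ is even, $\Phi(z)=\int|z-x|\psi(x)\,dx$, and so
\[
\gen\Phi(z)=\int|z-x|\,\eta(x)\,dx-\int_{-\ell}^\ell|z-x|\,dx .
\]
As $\eta$ is even, the first integral equals $\int\big(|x|+(|z|-|x|)^+\big)\eta(x)\,dx$. The second equals $\ell^2+z^2-((|z|-\ell)^+)^2$. The claim follows with
\[
u(z)=((|z|-\ell)^+)^2+\int(|z|-|x|)^+\eta(x)\,dx
\]
and $c'=\int|x|\eta(x)\,dx-\ell^2$. \qed
\end{proof}

The next lemma compares the two potentials. It is what lets a single threshold control mispricing and the number of trades together.

\begin{lemma}\label{lem:ratio}
Let $\theta=C(\gamma)/B(\gamma)$. Then $\theta\le m$, and $C(z)\le\theta B(z)$ whenever $|z|\ge\gamma$.
\end{lemma}
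\begin{proof}
For $0\le d\le\ell$, put $\Omega(d)=\PP(X\ge\ell-d)$. We first show that $J(x)=\PP(X\in[x,x+d])$ is at most $\Omega(d)$ for every $x$.

Call $x$ interior if $[x,x+d]\subset(-\ell,\ell)$. If $x$ is not interior, the part of $[x,x+d]$ inside $[-\ell,\ell]$ lies in an end segment of length $d$, so $J(x)\le\Omega(d)$. If $x$ is interior, stationarity gives $J(x)=\E J(x-\xi)$. Here $x-\xi$ fails to be interior with probability at least $p_0=\PP(|\xi|>2\ell)>0$. If $\bar J=\sup J$ exceeded $\Omega(d)$, we would get $\bar J\le(1-p_0)\bar J+p_0\Omega(d)<\bar J$, which is impossible.

Consequently $\Omega(y)\le\Omega(t)+\Omega(y-t)$ for $0\le t\le y\le\ell$. Integrating over $t$ gives
\[
y\,\Omega(y)\le2\int_0^y\Omega(t)\,dt=B(\ell-y).
\]
The derivative of $B(\ell-y)/y^2$ is $2\big(y\Omega(y)-B(\ell-y)\big)/y^3$. So this ratio is nonincreasing on $(0,\ell]$. Taking $y=\ell$ above also gives $B(0)\ge\ell/2$.

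Next, $\psi=\sum_{n\ge0}\psi_n$, where $\psi_0=\one_{[-\ell,\ell]}$ and $\psi_{n+1}=\one_{[-\ell,\ell]}(\varphi*\psi_n)$. Convolution preserves even unimodal functions, since they are mixtures of indicators of centered intervals. Hence $\psi$ is nonincreasing on $[0,\ell]$. Therefore
\[
\frac{C(\ell-y)}{y^2}=2\int_0^1t\,\psi\big(\ell-(1-t)y\big)\,dt
\]
is nondecreasing in $y$. Chebyshev's integral inequality also gives $C(0)\le m\ell/2$.

Thus $C/B$ is nonincreasing on $[0,\ell)$ and is at most $m$ at $0$. Both functions are even and vanish for $|z|\ge\ell$, so the claims follow. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rev}}

Take $\ell=h$.

\paragraph{The Symmetric Equilibrium.} Since $W$ is Lipschitz and $\E\tau<\infty$, optional stopping and Lemma~\ref{lem:W} give
\[
\E W(S_\tau)-W(\gamma)=\E\sum_{t<\tau}\big(c-s(S_t)\big).
\]
We have $W(S_\tau)=|S_\tau|$ and $W(\gamma)=\gamma+B(\gamma)$. So by \eqref{eq:renewal},
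\begin{equation}\label{eq:vol}
\Vol=c+\frac{B(\gamma)-\E\sum_{t<\tau}s(S_t)}{\E\tau}.
\end{equation}
Together with \eqref{eq:split}, this is \eqref{eq:formula}.

We claim that the numerator is positive. For $|z|=h+x$ with $x>0$, the bound $1-q\le\rho$ gives
\[
\frac{1-q(z)}{q(z)}\le\frac{r_1g}{V(z)-g}=\frac{r_1a^2}{2ax+x^2}\le\frac a{2x}.
\]
By Lemma~\ref{lem:W}, $(1-q)s\le\frac12\pi a\,q\le\frac12B(\gamma)\,q$ everywhere. Hence for $t\ge1$,
\[
\E[s(S_t)\one\{\tau>t\}]=\E[(1-q(S_t))s(S_t)\one\{\tau\ge t\}]\le\tfrac12B(\gamma)\,\PP(\tau=t).
\]
Summing over $t$ and using $s(S_0)=0$ shows that the numerator is at least $B(\gamma)/2>0$.

Now raise $r_1$, or raise $N$ when $r_1>0$. This strictly lowers $q(z)$ for every $|z|>h$. With the same $\xi_t$ and $U_t$, the time $\tau$ weakly increases, and it strictly increases with positive probability. So the positive numerator in \eqref{eq:vol} weakly falls and the denominator strictly rises. Thus $\Vol$ strictly falls. The first part follows, because $\Rev=L\sigma^2/2-L\gamma\Vol$ and $q$ does not involve $r_2$.

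\paragraph{All Equilibria.} Trades occur only where $B(Z_t)=0$. So \eqref{eq:balance} with $F=W$ reads
\[
\Vol_T=cT+B(\gamma)\Trades_T-\sum_{t=0}^{T-1}\E[s(Y_t)]+W(\gamma)-\E W(Y_T).
\]
Under revert protection, $s(Y_t)=0$ and $W(Y_T)\le h$. Subtract the two identities, and use Lemma~\ref{lem:count} and $W\ge0$. This gives
\[
\Vol_T-\Vol_T^*\le h-\sum_{t=0}^{T-1}\E[s(Y_t)].
\]
By \eqref{eq:split} and Theorem~\ref{thm:eq}, $\Rev_T-\Rev_T^*\ge-\frac12Lh^2-L\gamma(\Vol_T-\Vol^*_T)$. The second part follows from $\gamma\le h$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

\paragraph{Comparison with a Threshold.} Fix $\ell>\gamma$. Let $\Delta$ denote an average under the given rule minus the same average under revert protection with base fee $V(\ell)$, whose threshold is $\ell$. Let $\langle\cdot\rangle$ denote time averages of expectations under the given rule. Those used below are bounded, by stability, and we take their limits along a common subsequence of horizons. Under the threshold rule, $I_tB(Z_t)$, $I_tC(Z_t)$, $s(Y_t)$ and $u(Y_t)$ all vanish.

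Apply \eqref{eq:balance} with $F=W$ and with $F=\Phi$ to both rules, divide by $T$, and subtract. The boundary terms vanish in the limit, and we obtain
\begin{align}
\Delta\Vol&=B(\gamma)\,\Delta\Trades-\langle IB(Z)\rangle-\langle s(Y)\rangle,\label{eq:dvol}\\
\Delta\Misp&=-m\,\Delta\Vol+C(\gamma)\,\Delta\Trades-\langle IC(Z)\rangle+\langle u(Y)\rangle.\notag
\end{align}
Eliminating $\Delta\Trades$ gives
\[
\Delta\Misp=-(m-\theta)\,\Delta\Vol+\big\langle I\big(\theta B(Z)-C(Z)\big)\big\rangle+\theta\langle s(Y)\rangle+\langle u(Y)\rangle .
\]
Trades occur only when $|Z_t|\ge\gamma$. So Lemma~\ref{lem:ratio} shows that
\begin{equation}\label{eq:dmisp}
\Delta\Vol\le0\quad\Longrightarrow\quad\Delta\Misp\ge\langle u(Y)\rangle\ge0 .
\end{equation}

\paragraph{The Same Base Fee.} Take $\ell=h$. Lemma~\ref{lem:count} and \eqref{eq:dvol} give $\Delta\Vol\le-\langle s(Y)\rangle\le0$. Now \eqref{eq:dmisp} gives the first claim.

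\paragraph{Matching Volume.} We first check that $\Vol>0$. Since $|Z_j-Y_j|=I_j(|Z_j|-\gamma)$,
\[
\E|\xi_{t+1}+\dots+\xi_{t+n}|\le2\sup_j\E|Y_j|+\Vol_{t+n}-\Vol_t .
\]
The left side tends to infinity with $n$. So for some $n$, every window of $n$ blocks has expected volume at least $1$.

The volume of threshold $\ell$ is $(\E|S_{\tau_\ell}|-\gamma)/\E\tau_\ell$, and this is continuous in $\ell$. Indeed, if $\ell_k\to\ell$, then almost surely $\tau_{\ell_k}=\tau_\ell$ for large $k$, because each $S_t$ with $t\ge1$ has a density. Dominated convergence applies, with the bounds $\tau_{\ell+1}$ and $\gamma+\sum_{t\le\tau_{\ell+1}}|\xi_t|$. Wald's identity gives
\[
\sigma^2\E\tau_\ell=\E S_{\tau_\ell}^2-\gamma^2\ge(\ell+\gamma)(\E|S_{\tau_\ell}|-\gamma),
\]
so this volume tends to $0$ as $\ell\to\infty$. At $\ell=h$ it is at least $\Vol$. Hence some $\ell\ge h$ has $\Delta\Vol=0$.

Put $g'=V(\ell)$. Then \eqref{eq:split} gives $\Rev^*(g')=\Arb$. Equation \eqref{eq:dvol} gives $B(\gamma)\Delta\Trades\ge\langle s(Y)\rangle\ge0$, and \eqref{eq:dmisp} gives $\Delta\Misp\ge\langle u(Y)\rangle\ge0$.

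\paragraph{Strictness.} In the symmetric equilibrium with $r_1>0$, we have $q<1$ everywhere. For every $\ell$, the renewal-reward theorem gives
\[
\langle s(Y)\rangle\ge\E[(1-q(S_1))s(S_1)]/\E\tau>0,
\]
and likewise $\langle u(Y)\rangle>0$. So all the comparisons are strict. In particular $\Vol<\Vol^*(g)$, which forces $g'>g$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}

Let $D=|S_\tau|-h$ be the excess mispricing at a trade. Put
\[
\alpha=\frac{2N}{(N-1)r_1a},\qquad\varepsilon=\Big(\frac{\sigma^2}{2\alpha}\Big)^{1/3},
\]
so that $\chi\varepsilon=a\delta$ and $\sigma=o(\varepsilon)$. For $x\ge0$, the hazard of a trade is
\begin{equation}\label{eq:hazard}
-\log(1-q(h+x))=\frac N{N-1}\log\Big(1+\frac{2ax+x^2}{r_1a^2}\Big)=\alpha x+O(x^2).
\end{equation}

We use two known facts. A centered random walk with a finite fourth moment has ladder heights $H$ with $\E H^3<\infty$ \cite{chowlai}. Its overshoot over any level then has second moment at most $\frac43\E H^3/\E H$ \cite{lorden}. So the overshoot of $S$ on leaving an interval has second moment $O(\sigma^2)$, uniformly over intervals and starting points in them.

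\paragraph{A Moment Bound.} Let $M=\max_{t\le\tau}(|S_t|-h)^+$. We show that $\E M^2=O(\varepsilon^2)$. Divide time into rounds. A round waits until $|S_t|\ge h+2\varepsilon$, which may take no time, and then runs for $n=\lfloor\varepsilon^2/(2\sigma^2)\rfloor$ further blocks.

By Kolmogorov's inequality, the walk moves by less than $\varepsilon$ during these $n$ blocks with probability at least $1/2$. On that event their total hazard is at least $n(\alpha\varepsilon+O(\varepsilon^2))$, which tends to $1/4$. Since $\frac12(1-e^{-1/4})>0.1$, for small $\sigma$ round $j$ starts before $\tau$ with probability at most $0.9^{j-1}$.

During a round, the running maximum of $(|S_t|-h)^+$ grows by at most $2\varepsilon$, plus an overshoot, plus the largest displacement over $n$ blocks. By Doob's inequality, this growth has conditional second moment at most $K\varepsilon^2$ for a constant $K$. Minkowski's inequality gives $(\E M^2)^{1/2}\le\sqrt K\,\varepsilon\sum_{j\ge1}0.9^{(j-1)/2}=O(\varepsilon)$.

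\paragraph{The Scaling Limit.} No trade occurs before $\tau_h$. Reflecting if necessary, assume that $S_{\tau_h}>h$. By the overshoot bound and Donsker's theorem,
\[
\big(S_{\tau_h+\lfloor t\varepsilon^2/\sigma^2\rfloor}-h\big)/\varepsilon,\qquad t\ge0,
\]
converges in law to a standard Brownian motion $R$ started at $0$. By Skorokhod's representation we may take the convergence to be almost sure and locally uniform.

The trade occurs when the cumulative hazard exceeds an independent unit exponential variable $\mathcal E$. The opposite threshold is at rescaled distance $2h/\varepsilon\to\infty$, and $\alpha\varepsilon^3/\sigma^2=1/2$. So by \eqref{eq:hazard}, the cumulative hazard converges locally uniformly to $\frac12\int_0^tR_v^+\,dv$. This integral tends to infinity by recurrence, and almost surely it equals $\mathcal E$ at a unique time $\vartheta$. Hence the rescaled trade time converges to $\vartheta$, and
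\[
D/\varepsilon\to R_\vartheta,\qquad M/\varepsilon\to\max_{t\le\vartheta}R_t .
\]
The moment bound gives $\E D/\varepsilon\to\E R_\vartheta$. By Fatou's lemma, it also gives $\E\max_{t\le\vartheta}R_t<\infty$.

Let $\Ai$ be the Airy function. It solves $\Ai''(x)=x\Ai(x)$, is positive and decreasing on $[0,\infty)$, and has $\Ai(0)/|\Ai'(0)|=\chi$. Define
\[
f(x)=x^++\Ai(x^+)/|\Ai'(0)| .
\]
Then $f$ is $C^2$ with bounded derivative, and $\frac12f''(x)+\frac12x^+(x-f(x))=0$. By It\^o's formula, $f(R_t)\one\{t<\vartheta\}+R_\vartheta\one\{t\ge\vartheta\}$ is a martingale. It lies between $0$ and $\chi+\max_{t\le\vartheta}R_t$, so $\E R_\vartheta=f(0)=\chi$. We conclude that
\[
\E D=a\delta+o(\delta),\qquad\E D^2=O(\delta^2).
\]

\paragraph{Outcomes per Cycle.} By Wald's identity and the definition of $V$,
\begin{align*}
\sigma^2\E\tau&=\E(h+D)^2-\gamma^2=a(2\gamma+a)\Big(1+\frac{2h}{2\gamma+a}\,\delta+o(\delta)\Big),\\
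\E V(S_\tau)&=g\,\E(1+D/a)^2=g\big(1+2\delta+o(\delta)\big).
\end{align*}
Losing bids occur only in blocks with a trade. At excess $x$, each searcher bids with probability $y=1-\rho^{1/(N-1)}=\alpha x/N+O(x^2)$. Given a trade, the expected number of losers is
\[
\frac{Ny}{1-(1-y)^N}-1=\frac{N-1}2\,y+O(y^2)=\frac x{r_1a}+O(x^2).
\]
The last estimate holds uniformly in $x>0$, since the left side is bounded. So a cycle uses expected gas $1+\delta+o(\delta)$, and pays expected priority fees $g(\delta+o(\delta))$.

Under revert protection, $D$ is an overshoot. Hence $\sigma^2\E\tau_h=a(2\gamma+a)+O(\sigma)$. A cycle then earns $g+O(\sigma)$, uses gas $1$, and pays priority fees $O(\sigma)$. Dividing by the expected cycle lengths and using $\sigma=o(\delta)$ gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:cpmm}}

\paragraph{Reduction to Swap Fees.} Let $k(z)=e^{-|z|/2}$. At external price $P$ and mispricing $|z|>\gamma$, the optimal swap moves the mispricing to $\gamma\operatorname{sign}(z)$. Direct calculation shows that its profit and its swap fee, valued at $P$, are
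\[
2L\sqrt P\,e^{\gamma/2}\Big(\cosh\frac{|z|-\gamma}2-1\Big)
\qquad\text{and}\qquad
(e^\gamma-1)L\sqrt P\,\big(k(\gamma)-k(z)\big).
\]
Redefine $a>0$ by $g=2Le^{\gamma/2}(\cosh\frac a2-1)$, and put $h=\gamma+a$. The clearing probability $q$ depends only on $|z|$ and vanishes on $[-h,h]$. For $x>0$,
\begin{equation}\label{eq:odds}
\frac{1-q(h+x)}{q(h+x)}\le\frac{\cosh\frac a2-1}{\cosh\frac{a+x}2-\cosh\frac a2}\le\frac{\frac12\sinh^2\frac a2}{\sinh\frac a2\sinh\frac x2}=\frac{\sinh\frac a2}{2\sinh\frac x2}.
\end{equation}

The reserves are worth $2L\sqrt{P_t}\cosh(Y_t/2)$. Price changes preserve this value in expectation, and a trade lowers it by the profit plus the swap fee. As in \eqref{eq:left}, the conditional expected profit left unsold is at most the base fee. So $\E[\cosh(Y_t/2)\mid P_t,Z_t]$ is bounded by a constant. Also $\E\sqrt{P_t}=\beta^t$, where $\beta=\E e^{\xi/2}<1$ and $\xi$ now denotes a log return. The expected value of the reserves therefore tends to $0$.

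Searchers earn zero, so expected total revenue and expected total swap fees sum to $2L\cosh(\gamma/2)$. Neither depends on $r_2$. It remains to show that swap fees strictly fall as $r_1$ or $N$ rises.

\paragraph{Change of Measure.} Let $\tilde\E$ denote expectation after weighting the law of each log return by $e^{\xi/2}/\beta$. Given the block interval, $\xi$ is normal with mean $-v/2$ and variance $v$ for some $v>0$. So the weighted density $\tilde\varphi$ is a mixture of centered normal densities, and is even and positive. This is the usual put-call symmetry \cite{carr}.

Define $S_t$ and $\tau$ as in Appendix~\ref{app:balance}. Summing over cycles, expected total swap fees are $(e^\gamma-1)L$ times
\[
\frac{\tilde\E[\beta^\tau(k(\gamma)-k(S_\tau))]}{1-\tilde\E\beta^\tau}=\frac{\Lambda}{1-\beta}-k(\gamma),
\qquad
\Lambda=\frac{k(\gamma)-\tilde\E[\beta^\tau k(S_\tau)]}{\tilde\E\sum_{t<\tau}\beta^t}.
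\]

\paragraph{A Discounted Potential.} For a finite measure $\nu$, let $\Pi\nu$ move the mass at each $x$ with $|x|>h$ to $h\operatorname{sign}(x)$, multiplying it by $e^{-(|x|-h)/2}$. Then $k*\Pi\nu=k*\nu$ on $[-h,h]$. Let $\omega_0$ have density $1/4$ on $[-h,h]$ and atoms of mass $1/2$ at $\pm h$. Then $k*\omega_0(z)=e^{-(|z|-h)^+/2}$.

Since $\beta<1$, iteration gives a finite symmetric measure on $[-h,h]$ with
\[
\omega=c\,\omega_0+\beta\,\Pi(\tilde\varphi*\omega).
\]
Choose the constant $c>0$ so that $\int e^{x/2}\omega(dx)=1$. Put $W=-k*\omega$ and $B=W+k$. Then $B=0$ outside $(-h,h)$, and
\[
B(\gamma)=\int_{x>\gamma}2\sinh\frac{x-\gamma}2\,\omega(dx)\ge2\sinh\frac a2\cdot\omega(\{h\})>0 .
\]
Let $\nu$ be the density of $\tilde\varphi*\omega$. The equation for $\omega$ gives $\beta\tilde\E W(z+\xi)-W(z)=c-s(z)$. Here $s$ is even, vanishes on $[-h,h]$, and for $x>0$ equals
\[
s(h+x)=c(1-e^{-x/2})+\beta\int_0^\infty\big(e^{-|x-y|/2}-e^{-(x+y)/2}\big)\nu(h+y)\,dy .
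\]
Using $1-e^{-x/2}\le\sinh\frac x2$ and $e^{-|x-y|/2}\le e^{(x-y)/2}$, we get
\[
0\le s(h+x)\le2\sinh\frac x2\,\Big(\frac c2+\beta\int_0^\infty e^{-y/2}\nu(h+y)\,dy\Big)=2\sinh\frac x2\cdot\omega(\{h\}).
\]
With \eqref{eq:odds}, this yields $(1-q)s\le\frac12B(\gamma)\,q$.

\paragraph{Conclusion.} The function $W$ is bounded, and $W(S_\tau)=-k(S_\tau)$. Optional stopping gives
\[
\Lambda=c+\frac{B(\gamma)-\tilde\E\sum_{t<\tau}\beta^ts(S_t)}{\tilde\E\sum_{t<\tau}\beta^t}.
\]
As in the proof of Theorem~\ref{thm:rev}, the numerator is at least $B(\gamma)/2$. Raising $r_1$, or raising $N$ when $r_1>0$, delays $\tau$, strictly so with positive probability. The numerator weakly falls and the denominator strictly rises. Hence $\Lambda$ and the swap fees strictly fall, and revenue strictly rises. \qed

\end{document}
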